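# Smooth Trace-Bounded Metric Learning Achieves Statistical Accuracy in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Pairwise learning on $n$ samples can reach the statistical accuracy $\mathcal O(1/\sqrt n)$ with $\mathcal O(n)$ stochastic gradients. For metric learning this does not give a linear running time, because a sample has $d$ features while the model is a positive semidefinite $d\times d$ matrix. In this paper, we prove that Mahalanobis metric learning with bounded features, a smooth convex Lipschitz loss and a trace bound can be solved to statistical accuracy in $\mathcal O(nd\,\mathrm{polylog}(nd))$ real arithmetic operations. Our multilevel conditional gradient algorithm (MLCG) returns a feasible metric in factored form. It needs no eigengap, no low-rank optimum and no fast matrix multiplication. We also prove that every algorithm must read $\Omega(nd)$ entries in the worst case, so the running time is optimal up to logarithmic factors. Direct implementations of earlier methods spend order $nd\min\{d,\sqrt n\}$ operations or more on gradients alone. The upper bound extends to smooth triplet and softmax losses and to trace-norm multiclass logistic regression.

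## Introduction

Metric learning is one of the main examples of pairwise learning. From labeled points $(x,y)$ with $x\in\mathbb R^d$, it seeks a matrix $M\succeq0$ for which $(x-x')^\top M(x-x')$ is small on similar pairs and large on dissimilar ones. A training set of size $n$ determines the risk only up to the statistical accuracy $V_n=1/\sqrt n$ in the worst case. The computational question is how much it costs to optimize that far.

Gu, Huo, and Huang (2019) studied this question for general pairwise losses. Their algorithm AdaDSG uses $\mathcal O(n)$ pair gradients, although there are about $n^2$ pairs. For a linear scoring function, this is $\mathcal O(nd)$ time, which is the size of the input. For a metric, three further costs appear:

- Evaluating one distance takes $d^2$ operations, or $dr$ at an iterate of rank $r$.
- Adding one gradient to a stored matrix takes $d^2$ operations.
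- Keeping the iterate feasible takes projections or eigenvector computations.

Accelerated and conditional gradient methods reduce the third cost. They still evaluate order $n$ distances at iterates that are dense or have rank about $\sqrt n$. Table 1 summarizes the resulting times. Fast matrix multiplication lowers the exponents, but at $d=\sqrt n$ no known bound makes these products nearly linear.

Table 1: Representative algorithms at accuracy $1/\sqrt n$ with a $d\times d$ parameter, up to logarithms. In the first four rows, the time is our count for the gradients alone in a direct implementation. In the last row it is the total.

| Algorithm | Reference | Gradients | Constraint handling | Time |
|---|---|---|---|---|
| AdaDSG | Gu, Huo, and Huang (2019) | $n$ | Unconstrained | $nd^2$ |
| Projected SGD | Yang et al. (2021) | $n$ | $n$ projections | $nd^2$ |
| Accelerated SGD with batches | Lan (2012) | $n$ | $n^{1/4}$ projections | $nd^2$ |
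| Conditional gradient sliding | Lan and Zhou (2016) | $n$ | $\sqrt n$ eigenvectors | $nd\min\{d,\sqrt n\}$ |
| MLCG | This paper | $n$ | Included | $nd$ |

We remove all three costs together, for smooth convex losses under a trace bound. The idea is to adapt the sample size to the rank. Large samples are used only with matrices of small rank. Matrices of large rank enter only through small corrections, for which few samples suffice.

**Contributions.** With bounded features, a smooth convex Lipschitz loss and a trace bound, we prove the following.

1. MLCG reaches error $\varepsilon$ in $\widetilde{\mathcal O}(d/\varepsilon^2)$ operations. It therefore attains excess risk $6/\sqrt n$ in $\widetilde{\mathcal O}(nd)$ operations (Theorems 4 and 5).
2. Error $\varepsilon$ requires reading $\Omega(d/\varepsilon^2)$ entries in the worst case, so both exponents are optimal (Theorem 2).
3. The whole gradient matrix can be tracked in operator norm along the entire run, using only $\widetilde{\mathcal O}(1/\varepsilon)$ rank-one changes (Theorem 3). This is the main step of the analysis.

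We know of no earlier algorithm with this running time for general smooth convex losses.

**Organization.** We review related work, state the problem, and determine its statistical accuracy and the least cost of reaching it. We then present MLCG, its complexity analysis and further applications. The proofs are in the Appendix.

## Related Work

MLCG is a stochastic semidefinite optimization method that uses many sample sizes at once. We review these two subjects in turn.

### Stochastic and Projection-Free Optimization

Yang et al. (2021) obtained linear gradient complexity for convex pairwise learning. Clémençon, Colin, and Bellet (2016) and Davy, Clémençon, and Laclau (2026) reduced the number of pairs by sampling. These results count pairs, whereas we count arithmetic operations. Ihara et al. (2019) gave an algorithm for minimizing the number of violated metric constraints that is nearly linear in $n$ and exponential in $d$.

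Hazan (2008) replaced semidefinite projections by eigenvector computations. Ying and Li (2012) and Shen et al. (2012) used such steps for metric learning. Lan and Zhou (2016) achieved $\mathcal O(\varepsilon^{-2})$ stochastic gradients with $\mathcal O(\varepsilon^{-1})$ eigenvector computations.

For a *linear* loss, the problem is a single stochastic eigenvector problem. Oja's algorithm then already takes $\widetilde{\mathcal O}(d/\varepsilon^2)$ time (Allen-Zhu and Li, 2017). We obtain the same bound for nonlinear losses, whose minimizers can have large rank.

Our outer iteration is a penalized conditional gradient method with a multiplicatively approximate oracle, as in Yu, Zhang, and Schuurmans (2017). Bisecting on a multiplier and mixing two solutions is also a known device (Jain and Vazirani, 2001).

### Adaptive Sample Sizes and Low-Rank Approximation

AdaDSG doubles its sample size from stage to stage. We instead use geometrically spaced sample sizes simultaneously, as in multilevel Monte Carlo (Giles, 2008) and nested variance reduction (Zhou, Xu, and Gu, 2018).

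We also borrow several tools from numerical linear algebra:

- the Frequent Directions sketch (Liberty, 2013);
- the residual bound for Nyström projections (Rudi, Camoriano, and Rosasco, 2015);
- deflation before sampling (Meyer et al., 2021);
- shift-and-invert iteration (Garber et al., 2016);
- low-rank maintenance of an inverse, as in interior point methods (Jiang et al., 2020).

Our contribution is a coupling of rank, sample size and refresh frequency, for both the iterate and the gradient, under which every cost is nearly linear.

## Generalized Metric Learning Problem

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\|\cdot\|_*$ for the nuclear norm. The feasible set is
$$\mathcal M=\{M\in\mathbb R^{d\times d}:M\succeq0,\ \operatorname{tr}M\le1\}.$$
An *example* consists of vectors $a_1,\dots,a_q\in\mathbb R^d$ and a loss $\ell$, normalized by $\ell(0)=0$. Given a distribution of examples, we minimize over $\mathcal M$ the function
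$$F(M)=\mathbb E\,\ell(p(M)),\qquad p(M)=(a_1^\top Ma_1,\dots,a_q^\top Ma_q).\tag{1}$$

**Assumption 1 (Bounded features).** $\|a_k\|\le1$ for all $k$.

**Assumption 2 (Convexity and smoothness).** Each $\ell$ is convex and differentiable on $[0,2]^q$, and there it satisfies
$$\|\nabla\ell(p)\|_1\le1,\qquad\|\nabla\ell(p)-\nabla\ell(p')\|_1\le\|p-p'\|_\infty.$$

**Assumption 3 (Access).** For some $D\ge d$, each of the following takes $\mathcal O(D)$ operations: drawing an independent example, computing $(a_k^\top v)_{k\le q}$ for a given $v$, evaluating $\nabla\ell$, and writing out one $a_k$.

We count real arithmetic operations and scalar random draws at unit cost. As is customary, a thin singular value decomposition (SVD) of a $d\times k$ matrix is charged $\mathcal O(dk^2)$. A matrix $M\succeq0$ is returned in factored form $M=BB^\top$.

**Pairwise metric learning** is the case $q=1$ and $D=d$. Let $(x_i,y_i)_{i\le n}$ be i.i.d. with $\|x_i\|\le1/2$, and let each loss $\ell_{y,y'}$ satisfy Assumption 2. The empirical risk is
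$$\mathcal L_n(M)=\frac1{n(n-1)}\sum_{i\ne j}\ell_{y_i,y_j}\big((x_i-x_j)^\top M(x_i-x_j)\big),\tag{2}$$
and the expected risk is $\mathcal L(M)=\mathbb E\mathcal L_n(M)$. Drawing a uniform pair puts (2) in the form (1).

The unit constants only fix the scale. Suppose that the trace bound is $R$, that $\|x-x'\|\le r$, and that the loss is $G$-Lipschitz and $\beta$-smooth on $[0,2Rr^2]$. Then our error bounds are multiplied by $\max\{GRr^2,\beta R^2r^4\}$. This covers the logistic, square and squared hinge losses.

## Statistical Accuracy in Metric Learning Problems

We first relate optimization error to excess risk. We then bound from below the work needed to reach a given excess risk.

### Statistical Accuracy and Empirical Risk

The following bound is standard (Clémençon, Lugosi, and Vayatis, 2008; Cao, Guo, and Ying, 2016).

**Theorem 1.** *In pairwise metric learning, every estimator $\widehat M\in\mathcal M$ satisfies*
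$$\mathbb E\mathcal L(\widehat M)-\min_{\mathcal M}\mathcal L\le\mathbb E\Big[\mathcal L_n(\widehat M)-\min_{\mathcal M}\mathcal L_n\Big]+\frac4{\sqrt n}.$$

### Statistical Accuracy and Input Size

An algorithm need not read all of its input, so a linear lower bound requires proof. Our argument is of the type used for learning from limited attributes (Hazan and Koren, 2012).

**Theorem 2.** *Let $d\ge2$, $y\in\{\pm1\}$ and $\ell_{y,y'}(p)=yy'p$. Consider a randomized algorithm that sees all labels of an i.i.d. sample of any size, adaptively reads at most $Q\ge1$ feature entries, and returns $\widehat M\in\mathcal M$. For some distribution with $\|x\|\le1/2$,*
$$\mathbb E\mathcal L(\widehat M)-\min_{\mathcal M}\mathcal L\ge\frac1{32}\min\left\{1,\sqrt{\frac{d-1}{8Q}}\right\}.$$

**Remark 1.** Taking $Q=nd$ shows that $V_n=1/\sqrt n$ is the minimax rate for this class of problems. Reaching $\mathcal O(V_n)$ requires $Q=\Omega(nd)$.

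## Multilevel Conditional Gradient Algorithm

### MLCG Algorithm

Fix an accuracy $\varepsilon$ and a failure probability $\zeta$, both in $(0,1/2]$. Let $J$ be the least positive integer with $130(J+1)2^{-J}\le\varepsilon$, and put
$$\eta=2^{-J},\qquad T=J2^J,\qquad\Lambda=\left\lceil\log_2\frac{4d(J+2)^3}{\eta\zeta}\right\rceil.$$
Then $\Lambda=\mathcal O(\log(d/(\varepsilon\zeta)))$ and $1/\eta=\mathcal O(\Lambda/\varepsilon)$.

The inner solver works on $F(M)+\lambda\operatorname{tr}M$ for a fixed $\lambda\in[0,1]$. It starts at $M_0=0$ and takes steps
$$M_{t+1}=(1-\eta)M_t+\eta Z_t,\qquad Z_t\in\{0\}\cup\{2vv^\top:\|v\|=1\}.\tag{3}$$
Thus $\operatorname{tr}M_t\le2$ and $\|M_{t+1}-M_t\|\le2\eta$. The iterate is stored as a list of vectors. An outer search over $\lambda$ restores the trace bound. The inner solver has four components.

**Sketches of the iterate.** For each level $i=0,\dots,J$, we keep a factored matrix $N_i$, initially zero, and apply the update (3) to it. Whenever its factor has $2^{i+1}$ columns, we replace $N_i$ by the positive part $(N_i-\sigma I)_+$. Here $\sigma$ is the $2^i$-th largest eigenvalue of $N_i$, or zero if $2^i>d$. Every $2^{J-i}$ steps, we copy $N_i$ to a snapshot $P_i$.

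**Gradient differences.** Put $G_0=\nabla F(P_0)$ and $G_i=\nabla F(P_i)-\nabla F(P_{i-1})$ for $i\ge1$. The *level-$i$ sampler* draws an example and computes
$$c=\nabla\ell(p(P_i))-\nabla\ell(p(P_{i-1})),$$
omitting the second term when $i=0$. It picks $k$ with probability $|c_k|/\|c\|_1$ and returns
$$u=a_k,\qquad s=\frac{\operatorname{sign}(c_k)\|c\|_1}{12\cdot2^{-i}}.$$
If $c=0$, it returns $s=0$ and $u=0$. By construction,
$$G_i=12\cdot2^{-i}\,\mathbb E[suu^\top].\tag{4}$$

**Compression.** A plain average of these samples has too many rank-one terms, and compressing it afterwards is too slow. Algorithm 3 builds a low-rank estimate directly. It splits the space into blocks and uses fewer samples on the larger blocks.

**Directions.** Our estimate $H$ of the penalized gradient changes by rank-one terms. For each $\theta\in\{\eta,2\eta,4\eta,\dots,4\}$, we maintain
$$R_\theta=\big(H+(1+\sqrt{-1})\theta I\big)^{-1}$$
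by the Sherman–Morrison formula. The routine Direction runs $\mathcal O(\Lambda)$ power iterations with each real matrix $R_\theta\overline{R_\theta}$, from a fresh Gaussian vector. Among the resulting unit vectors, it takes the $v$ with least $v^\top Hv$. It returns $2vv^\top$ if this value is negative, and $0$ otherwise.

**Algorithm 1: MLCG**

1. Set $M_-=\mathrm{Inner}(0)$. If $\operatorname{tr}M_-\le1$, set $M=M_-$ and go to step 5.
2. Set $\lambda_-=0$, $\lambda_+=1$ and $M_+=0$.
3. Repeat $J$ times: put $\lambda=(\lambda_-+\lambda_+)/2$ and $M'=\mathrm{Inner}(\lambda)$. If $\operatorname{tr}M'>1$, set $(\lambda_-,M_-)=(\lambda,M')$. Otherwise set $(\lambda_+,M_+)=(\lambda,M')$.
4. Let $M$ be the convex combination of $M_-$ and $M_+$ with trace one.
5. Return $M$ truncated to its $\lceil2/\varepsilon\rceil$ largest eigenvalues.

**Algorithm 2: Inner$(\lambda)$**

1. Set $M_0$, all $N_i$ and all $\widehat G_i$ to zero. Throughout, $H=\lambda I+\sum_i\widehat G_i$.
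2. For $t=0,\dots,T-1$:
   - For each $i$ such that $2^{J-i}$ divides $t$, in increasing order, set $P_i=N_i$ and replace $\widehat G_i$ by $12\cdot2^{-i}\,\mathrm{Compress}(\text{level-}i\text{ sampler},\,2^{i-J})$.
   - Set $Z_t=\mathrm{Direction}(H)$, take the step (3), and update the sketches.
3. Return $M_T$.

**Algorithm 3: Compress$(\text{sampler},\gamma)$**

Here $C$ is a sufficiently large absolute integer constant.

1. Put $h=\lceil\log_2(2/\gamma)\rceil$ and $m_j=C\Lambda2^j$. Draw $m_h$ vectors $u$ from the sampler.
2. Put $Q_0=I$. For $1\le j\le h$, let $Q_j$ project onto the orthogonal complement of the first $m_j$ vectors. Represent these projections implicitly by Gram–Schmidt.
3. For $0\le j<h$, let $\widehat X_j$ be the average of
$$X_j=s\,(Q_juu^\top Q_j-Q_{j+1}uu^\top Q_{j+1})$$
over $n_j=\lceil C\Lambda^32^{-j}/\gamma^2\rceil$ fresh draws, stored in the factored form (10).
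4. Return $\sum_{j<h}\widehat X_j$.

**Remark 2 (Why the costs balance).** Write $\delta=2^{-i}$ and ignore logarithms. Level $i$ is refreshed $1/\delta$ times. Each refresh uses $\delta^2/\varepsilon^2$ examples, and each example is evaluated at rank $1/\delta$. The total is $D/\varepsilon^2$ at every level. A refresh changes $H$ by $\delta/\varepsilon$ rank-one terms, so every level contributes $1/\varepsilon$ terms in all. Maintaining the inverses under these changes costs $d/\varepsilon^2$.

### Complexity Analysis

We first state the guarantees of the three subroutines. Lemma 2 is the Frequent Directions guarantee of Liberty (2013), with discounting.

**Lemma 1.** *Suppose that a sampler returns $(s,u)$ with $|s|\le1$ and $\|u\|\le1$. Let $\gamma\in(0,1]$ and let $\Lambda\ge\log_2(4d/\gamma)$ be an integer. Compress uses $\mathcal O(\Lambda^3/\gamma^2)$ draws and $\mathcal O(d\Lambda^5/\gamma^2)$ further operations. It returns a sum of $\mathcal O(\Lambda/\gamma)$ symmetric rank-one matrices. With probability at least $1-2^{-\Lambda}$, this sum is within $\gamma$ of $\mathbb E[suu^\top]$ in operator norm.*

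**Lemma 2.** *At every step, $0\preceq N_i\preceq M_t$ and $\|M_t-N_i\|\le2\cdot2^{-i}$. Maintaining $N_i$ takes amortized $\mathcal O(d2^i)$ operations per step.*

**Lemma 3.** *Suppose that $H$ is obtained from $\lambda I$ by at most $K$ symmetric rank-one changes. Each change takes $\mathcal O(d\Lambda K)$ operations, and Direction takes $\mathcal O(d\Lambda^2K)$. If $\|H\|\le3$, then with probability at least $1-2^{-\Lambda}$ its output satisfies*
$$\langle H,Z\rangle\le\min_{M\in\mathcal M}\langle H,M\rangle+\eta.\tag{5}$$

These lemmas give the guarantee of the inner solver. Put $\alpha=16(J+1)\eta$.

**Theorem 3.** *Suppose that Assumptions 1–3 hold and $\lambda\in[0,1]$. Inner$(\lambda)$ makes $\mathcal O(\Lambda^3/\eta)$ rank-one changes to $H$ and takes $\mathcal O(D\Lambda^7/\eta^2)$ operations. With probability at least $1-\zeta/(J+1)$, the matrix $H_t$ used at step $t$ satisfies*
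$$\|H_t-\nabla F(M_t)-\lambda I\|\le\alpha\quad\text{for all }t<T,\tag{6}$$
*and the output satisfies*
$$F(M_T)+\lambda\operatorname{tr}M_T\le F(M)+\lambda\operatorname{tr}M+4\alpha\quad\text{for all }M\in\mathcal M.\tag{7}$$

We can now state the main results.

**Theorem 4.** *Suppose that Assumptions 1–3 hold. MLCG takes*
$$\mathcal O\left(\frac D{\varepsilon^2}\log^{10}\frac d{\varepsilon\zeta}\right)$$
*operations and returns a factored $\widehat M\in\mathcal M$ of rank at most $\lceil2/\varepsilon\rceil$. With probability at least $1-\zeta$, we have $F(\widehat M)\le\min_{\mathcal M}F+\varepsilon$.*

**Theorem 5.** *Consider pairwise metric learning under Assumptions 1–3, with $n\ge4$. Run MLCG on (2) with $\varepsilon=\zeta=1/\sqrt n$. It takes $\mathcal O(nd\log^{10}(nd))$ operations, and its output $\widehat M\in\mathcal M$ satisfies*
$$\mathbb E\Big[\mathcal L_n(\widehat M)-\min_{\mathcal M}\mathcal L_n\Big]\le\frac2{\sqrt n},\qquad\mathbb E\mathcal L(\widehat M)-\min_{\mathcal M}\mathcal L\le\frac6{\sqrt n}.$$

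**Remark 3.** By Theorem 2, the excess risk is optimal up to a constant and the time is optimal up to logarithms. The comparison is with all of $\mathcal M$, including its matrices of full rank.

**Remark 4.** Gu, Huo, and Huang (2019) add the regularizer $\frac{cV_n}2\|M\|_F^2$. On $\mathcal M$ it lies between $0$ and $cV_n/2$. Hence the same output also minimizes their regularized empirical risk over $\mathcal M$ to accuracy $\mathcal O(V_n)$.

## Further Applications

**Triplet and softmax losses.** Let $a_1$ be the difference between an anchor and a similar point, and let $a_2,\dots,a_q$ be its differences from dissimilar points. The loss $\frac12\big(p_1+\log(\frac1q\sum_ke^{-p_k})\big)$ satisfies Assumption 2. Under Assumption 1, Theorem 4 gives time $\widetilde{\mathcal O}(qd/\varepsilon^2)$. The case $q=2$ is the logistic triplet loss.

**Multiclass logistic regression.** Consider $k$ classes, features $x\in\mathbb R^m$ with $\|x\|\le1$, and weights $W\in\mathbb R^{k\times m}$ with $\|W\|_*\le1$. These $W$ are exactly twice the off-diagonal blocks of matrices in $\mathcal M$ with $d=k+m$ (Fazel, Hindi, and Boyd, 2001). With $a_j^\pm=(e_j,\pm x)/\sqrt2$, we have $(Wx)_j=p_j^+-p_j^-$. One quarter of the logistic loss satisfies Assumption 2, and Assumption 3 holds with $D=k+m$. The time is therefore $\widetilde{\mathcal O}((k+m)/\varepsilon^2)$, compared with $km/\varepsilon^2$ for dense stochastic gradients.

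**Second-moment estimation.** Lemma 1 with $s=1$ estimates all of $\mathbb E[uu^\top]$, for $\|u\|\le1$, to operator-norm error $\varepsilon$ in $\widetilde{\mathcal O}(d/\varepsilon^2)$ operations.

## Conclusion

We determined, up to logarithmic factors, the worst-case arithmetic cost of statistical accuracy for smooth convex metric learning with bounded features and a trace bound. It equals the size of the input. The result does not cover the nonsmooth hinge loss, the larger Frobenius ball, or the faster rates available for particular distributions. We have not optimized the logarithmic factor, analyzed rounding errors or run experiments.

## Appendix

Let $M,M'\succeq0$ have trace at most $2$. Since $\|p(M)-p(M')\|_\infty\le\|M-M'\|$ and $\|a_ka_k^\top\|_*\le1$, Assumption 2 gives
$$\|\nabla F(M)\|_*\le1,\qquad\|\nabla F(M)-\nabla F(M')\|_*\le\|M-M'\|.\tag{8}$$
Integrating along the segment yields $|F(M)-F(M')|\le\|M-M'\|$ and
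$$F(M')\le F(M)+\langle\nabla F(M),M'-M\rangle+\tfrac12\|M'-M\|^2.\tag{9}$$

We use the matrix Bernstein inequality (Tropp, 2015, Corollary 6.2.1). Let $X$ be a random symmetric $d\times d$ matrix with $\|X\|\le b$ and $\|\mathbb EX^2\|\le v$. The average $\widehat X$ of $N$ independent copies satisfies
$$\Pr\big(\|\widehat X-\mathbb EX\|\ge r\big)\le2d\exp\left(-\frac{Nr^2}{2v+4br/3}\right).$$

### Proof of Lemma 1

Write $A=\mathbb E[suu^\top]$ and $\Sigma=\mathbb E[uu^\top]$. Then $-\Sigma\preceq A\preceq\Sigma$. Note also that $h\le\Lambda$.

*Residual covariance.* We first show that, with high probability, $\|Q_j\Sigma Q_j\|\le2^{-j}$ for all $j\le h$. This is immediate for $j=0$. For $j\ge1$, put $\kappa=2^{-j}$ and
$$Y=(\Sigma+\kappa I)^{-1/2}(uu^\top+\kappa I)(\Sigma+\kappa I)^{-1/2}.$$
We have $Y\succeq0$, $\mathbb EY=I$ and $\|Y\|\le2/\kappa$. Hence $\|\mathbb EY^2\|\le2/\kappa$.

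Let $\widehat\Sigma$ be the average of $uu^\top$ over the first $m_j$ draws. Bernstein's inequality with $r=1/2$ shows that, except with probability $2de^{-C\Lambda/32}$,
$$\widehat\Sigma+\kappa I\succeq\tfrac12(\Sigma+\kappa I).$$
Multiply by $Q_j$ on both sides. Since $Q_j\widehat\Sigma Q_j=0$, we get $Q_j\Sigma Q_j\preceq\kappa Q_j$. From now on, condition on projections that satisfy these bounds.

*Accuracy.* The expectations telescope:
$$A=\sum_{j<h}\mathbb EX_j+Q_hAQ_h,\qquad\|Q_hAQ_h\|\le2^{-h}\le\gamma/2.$$
Put $w=Q_ju$ and $w'=Q_{j+1}u$. Then $\|X_j\|\le1$ and
$$X_j^2\preceq2(ww^\top)^2+2(w'w'^\top)^2\preceq2ww^\top+2w'w'^\top.$$
Therefore $\|\mathbb EX_j^2\|\le3\cdot2^{-j}$.

Apply Bernstein's inequality with $r=\gamma/(2h)$, which is at most $2^{-j}$ for $j<h$. The probability that $\|\widehat X_j-\mathbb EX_j\|>r$ is at most
$$2d\exp\left(-\frac{n_j\gamma^22^j}{32h^2}\right)\le2de^{-C\Lambda/32}.$$
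For large $C$, the $2h$ failure probabilities sum to at most $2^{-\Lambda}$. Outside these events, the total error is at most $hr+\gamma/2=\gamma$.

*Cost.* Gram–Schmidt takes $\mathcal O(dm_h^2)=\mathcal O(d\Lambda^2/\gamma^2)$ operations. It gives matrices $U_j$ with orthonormal columns such that $U_jU_j^\top=Q_j-Q_{j+1}$. Together they have at most $m_h$ columns.

Write $\operatorname{sym}(B)=(B+B^\top)/2$. Since $ww^\top-w'w'^\top=\operatorname{sym}((w-w')(w+w')^\top)$, we have
$$\widehat X_j=\operatorname{sym}(U_jB_j^\top),\qquad B_j=\frac1{n_j}\sum_{\text{draws}}s\,(w+w')(U_j^\top u)^\top.\tag{10}$$
One draw is added to $B_j$ in $\mathcal O(dm_{j+1})$ operations. Each $j$ thus costs $\mathcal O(dn_jm_{j+1})=\mathcal O(d\Lambda^4/\gamma^2)$, and there are $h\le\Lambda$ values of $j$. The number of draws is $m_h+\sum_jn_j=\mathcal O(\Lambda^3/\gamma^2)$.

Finally, apply the identity
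$$\operatorname{sym}(ab^\top)=\tfrac14(a+b)(a+b)^\top-\tfrac14(a-b)(a-b)^\top$$
to each pair of columns in (10). This gives at most $2m_h=\mathcal O(\Lambda/\gamma)$ symmetric rank-one terms. ∎

### Proof of Lemma 2

Put $k=2^i$ and $E=M_t-N_i$. We claim that $E\succeq0$ and $k\|E\|\le\operatorname{tr}E$ at all times. Both hold initially, and the update (3) multiplies $E$ by $1-\eta$.

A truncation adds $N_i-(N_i-\sigma I)_+$ to $E$. This matrix is positive semidefinite, has norm at most $\sigma$, and has trace at least $k\sigma$. The claim is therefore preserved. It gives $\|E\|\le\operatorname{tr}M_t/k\le2/k$.

A truncation costs $\mathcal O(dk^2)$ and leaves fewer than $k$ columns. It occurs at most once in $k$ steps. Rescaling the factor and appending a column cost $\mathcal O(dk)$. ∎

### Proof of Lemma 3

*Cost.* Since $H$ is real and symmetric, $H+(1+\sqrt{-1})\theta I$ is always invertible. When $cbb^\top$ is added to $H$, the inverse becomes
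$$R_\theta-\frac{c\,(R_\theta b)(R_\theta b)^\top}{1+c\,b^\top R_\theta b}.$$
The denominator is nonzero because the new matrix is invertible too.

We store $H$ and each $R_\theta$ as a multiple of $I$ plus a list of at most $K$ rank-one terms. A product with a vector then costs $\mathcal O(dK)$. There are $J+3=\mathcal O(\Lambda)$ shifts. A change needs one product per shift, and Direction needs $\mathcal O(\Lambda)$ products per shift.

*Accuracy.* Put $\mu=-\lambda_{\min}(H)$, so the minimum in (5) equals $\min\{0,-\mu\}$. The output always satisfies $\langle H,Z\rangle\le0$. This proves (5) if $\mu\le\eta$.

Otherwise $\eta<\mu\le3$, and some shift satisfies $\mu\le\theta<2\mu$. For that shift,
$$R_\theta\overline{R_\theta}=\big((H+\theta I)^2+\theta^2I\big)^{-1}.$$
Every eigenvalue $\nu>-2\mu/3$ of $H$ satisfies
$$\frac{(\nu+\theta)^2+\theta^2}{(\theta-\mu)^2+\theta^2}\ge1+\frac{\mu^2/9}{5\mu^2}=\frac{46}{45}.$$

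Let $g$ be the Gaussian starting vector, and let $g_1$ be its coordinate along an eigenvector for $-\mu$. With probability at least $1-2^{-\Lambda}$, both $\|g\|^2\le2d\,2^\Lambda$ and $|g_1|\ge2^{-\Lambda-1}$ hold.

After $k$ iterations, let $\omega$ be the squared mass of the unit iterate $v$ on eigenvalues above $-2\mu/3$. Then
$$\omega\le(45/46)^{2k}\|g\|^2/g_1^2.$$
Taking $k$ to be a large constant times $\Lambda$ gives $\omega\le\eta/30$. Hence
$$v^\top Hv\le-\tfrac23\mu(1-\omega)+3\omega\le-\tfrac23\mu+5\omega\le-\mu/2.$$
The selected vector is at least as good, so $\langle H,Z\rangle\le-\mu$. ∎

### Proof of Theorem 3

*The samplers are bounded.* A snapshot $P_i$ is at most $2^{J-i}$ steps old, and each step moves the iterate by at most $2\eta$. Lemma 2 gives
$$\|M_t-P_i\|\le4\cdot2^{-i},\qquad\|P_i-P_{i-1}\|\le12\cdot2^{-i}.\tag{11}$$
All snapshots are positive semidefinite with trace at most $2$. Assumption 2 therefore gives $\|c\|_1\le12\cdot2^{-i}$ at every level, including $i=0$. Thus $|s|\le1$ always, and Lemma 1 applies.

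*Tracking the gradient.* Every subroutine call uses fresh randomness, so Lemmas 1 and 3 apply conditionally on the past. There are at most $T(J+2)$ calls. All their guarantees hold except with probability
$$T(J+2)2^{-\Lambda}\le\zeta/(J+1).$$
Assume that they hold.

By (4), a refresh of level $i$ gives $\|\widehat G_i-G_i\|\le12\cdot2^{-i}2^{i-J}=12\eta$. Every refresh time of level $i-1$ is also one of level $i$. So $G_i$ stays fixed until $\widehat G_i$ is next replaced, and this bound holds at every call to Direction. Since $\sum_iG_i=\nabla F(P_J)$, inequalities (8) and (11) give
$$\Big\|\sum_i\widehat G_i-\nabla F(M_t)\Big\|\le12(J+1)\eta+4\eta\le\alpha.$$
This is (6). It also gives $\|H_t\|\le2+\alpha\le3$, so (5) holds at every step.

*Convergence.* Put $\Phi=F+\lambda\operatorname{tr}$, fix $M\in\mathcal M$, and let $e_t=\Phi(M_t)-\Phi(M)$. Since $\operatorname{tr}Z_t\le2$ and $\operatorname{tr}M\le1$, inequalities (5) and (6) give
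$$\langle\nabla\Phi(M_t),Z_t-M\rangle\le\eta+3\alpha.$$
Convexity gives $\langle\nabla\Phi(M_t),M-M_t\rangle\le-e_t$. By (9),
$$e_{t+1}\le(1-\eta)e_t+\eta(\eta+3\alpha)+2\eta^2.$$
We have $e_0\le1$ and $(1-\eta)^T\le e^{-J}\le\eta$. Hence $e_T\le4\eta+3\alpha\le4\alpha$, which is (7).

*Cost.* Level $i$ is refreshed $J2^i$ times, each time with $\gamma=2^{i-J}$. The following bounds hold whether or not the random estimates are accurate.

- **Sampling.** A draw evaluates two factors with $\mathcal O(2^i)$ columns and costs $\mathcal O(D2^i)$. The total is of order $\sum_iJ2^i\cdot\Lambda^34^{J-i}\cdot D2^i=\mathcal O(D\Lambda^54^J)$.
- **Compression.** The total is of order $\sum_iJ2^i\cdot d\Lambda^54^{J-i}=\mathcal O(d\Lambda^64^J)$.
- **Changes to $H$.** Each term is inserted once and removed at most once. The number of changes $K$ is of order $\sum_iJ2^i\cdot\Lambda2^{J-i}=\mathcal O(\Lambda^32^J)$. They cost $\mathcal O(d\Lambda K^2)=\mathcal O(d\Lambda^74^J)$.
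- **Directions.** The total is $\mathcal O(Td\Lambda^2K)=\mathcal O(d\Lambda^64^J)$.
- **Sketches and snapshots.** The total is $\mathcal O(Td\sum_i2^i)=\mathcal O(d\Lambda4^J)$.

Since $4^J=1/\eta^2$, the theorem follows. ∎

### Proof of Theorem 4

There are at most $J+1$ inner runs. With probability at least $1-\zeta$, all of them satisfy (7). The initial pair $(\lambda_+,M_+)=(1,0)$ also satisfies (7), because $F(0)\le F(M)+\operatorname{tr}M$ on $\mathcal M$.

Let $F^*=\min_{\mathcal M}F$. If step 1 jumps to step 5, then $F(M)\le F^*+4\alpha$.

Otherwise the search ends with $\lambda_+-\lambda_-=\eta$ and $t_->1\ge t_+$, where $t_\pm=\operatorname{tr}M_\pm$. By (7),
$$F(M_\pm)\le F^*+\lambda_\pm(1-t_\pm)+4\alpha.$$
Write $M=\omega M_-+(1-\omega)M_+$, where $\omega(1-t_-)+(1-\omega)(1-t_+)=0$. Convexity gives
$$F(M)\le F^*+4\alpha+(1-\omega)(\lambda_+-\lambda_-)(1-t_+)\le F^*+4\alpha+\eta.$$

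In both cases, the error is at most $65(J+1)\eta\le\varepsilon/2$. The matrix $M$ is feasible whether or not the estimates are accurate. The final truncation preserves feasibility and removes only eigenvalues that are at most $\varepsilon/2$. It therefore adds at most $\varepsilon/2$ to $F$.

The factor of $M$ has at most $2T$ columns, so the truncation costs $\mathcal O(dT^2)$. The total cost is $\mathcal O(D\Lambda^8/\eta^2)=\mathcal O(D\Lambda^{10}/\varepsilon^2)$. ∎

### Proofs of Theorems 1 and 5

Let $m=\lfloor n/2\rfloor\ge n/3$. The statistic $\mathcal L_n$ is the average, over permutations of the sample, of the mean loss on $m$ disjoint pairs. Let $\Delta_i=x_{2i-1}-x_{2i}$, and let $\sigma_i$ be independent uniform signs. Jensen's inequality, symmetrization and contraction give
$$\mathbb E\sup_{\mathcal M}(\mathcal L-\mathcal L_n)\le\frac2m\mathbb E\sup_{M\in\mathcal M}\sum_{i\le m}\sigma_i\Delta_i^\top M\Delta_i\le\frac2m\mathbb E\Big\|\sum_{i\le m}\sigma_i\Delta_i\Delta_i^\top\Big\|_F\le\frac2{\sqrt m}\le\frac4{\sqrt n}.$$
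Also $\mathbb E\min_{\mathcal M}\mathcal L_n\le\min_{\mathcal M}\mathcal L$. This proves Theorem 1.

For Theorem 5, condition on the sample and apply Theorem 4 to $F=\mathcal L_n$. Any two values of $\mathcal L_n$ on $\mathcal M$ differ by at most one. The expected optimization error is thus at most $\varepsilon+\zeta=2/\sqrt n$. Theorem 1 gives the excess risk. ∎

### Proof of Theorem 2

Put $m=d-1$ and $\rho=\min\{1,\sqrt{m/(8Q)}\}$. Draw $\tau$ uniformly from $\{\pm1\}^m$. Given $\tau$, a sample is generated as follows.

- With probability $1/2$, set $x=0$ and $y=1$.
- Otherwise draw independent uniform signs $y$ and $s$. Draw conditionally independent signs $\xi_j$ with means $\rho sy\tau_j$, and set $x=(s,\xi/\sqrt m)/\sqrt8$.

Then $\|x\|\le1/2$, $\mathbb Ey=1/2$ and $\mathbb E[yx]=0$. With $\bar\tau=(0,\tau)/\sqrt m$, we obtain
$$\mathbb E[yy'(x-x')(x-x')^\top]=\mathbb E[yxx^\top]=\frac\rho{16}(e_1\bar\tau^\top+\bar\tau e_1^\top).$$
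Hence $\min_{\mathcal M}\mathcal L=-\rho/16$.

Let $b\in\mathbb R^m$ be the first column of $\widehat M$ without its first entry. Since $\widehat M\in\mathcal M$, we have $\|b\|\le1/2$. The excess risk equals
$$\frac\rho{16}\left(1+\frac{2\tau^\top b}{\sqrt m}\right).\tag{12}$$

Give the algorithm all labels and first coordinates for free, since they are independent of $\tau$. Let $\mathcal T$ be its whole transcript, including its random seed. Given $\tau$ and the past, a newly read $\xi_j$ has mean $\pm\rho$, so its entropy is at least $\ln2-\rho^2$. The chain rule gives $I(\tau;\mathcal T)\le Q\rho^2$.

By Pinsker's inequality and the independence of the $\tau_j$,
$$\mathbb E\big\|\mathbb E[\tau\mid\mathcal T]\big\|^2\le2\sum_jI(\tau_j;\mathcal T)\le2I(\tau;\mathcal T)\le2Q\rho^2\le m/4.$$
As $b$ is a function of $\mathcal T$, the Cauchy–Schwarz inequality gives $|\mathbb E[\tau^\top b]|\le\sqrt m/4$. The expectation of (12) is therefore at least $\rho/32$, and this bound holds for at least one fixed $\tau$. ∎

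## References

Allen-Zhu, Z., and Li, Y. 2017. Follow the compressed leader: Faster online learning of eigenvectors and faster MMWU. In *ICML*.

Cao, Q.; Guo, Z.-C.; and Ying, Y. 2016. Generalization bounds for metric and similarity learning. *Machine Learning* 102(1).

Clémençon, S.; Colin, I.; and Bellet, A. 2016. Scaling-up empirical risk minimization: Optimization of incomplete U-statistics. *JMLR* 17.

Clémençon, S.; Lugosi, G.; and Vayatis, N. 2008. Ranking and empirical minimization of U-statistics. *Annals of Statistics* 36(2).

Davy, L.; Clémençon, S.; and Laclau, C. 2026. Doing well with less! On sampling techniques for empirical pairwise loss estimation/minimization. arXiv:2606.02345.

Fazel, M.; Hindi, H.; and Boyd, S. 2001. A rank minimization heuristic with application to minimum order system approximation. In *American Control Conference*.

Garber, D.; Hazan, E.; Jin, C.; Kakade, S.; Musco, C.; Netrapalli, P.; and Sidford, A. 2016. Faster eigenvector computation via shift-and-invert preconditioning. In *ICML*.

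Giles, M. 2008. Multilevel Monte Carlo path simulation. *Operations Research* 56(3).

Gu, B.; Huo, Z.; and Huang, H. 2019. Scalable and efficient pairwise learning to achieve statistical accuracy. In *AAAI*.

Hazan, E. 2008. Sparse approximate solutions to semidefinite programs. In *LATIN*.

Hazan, E., and Koren, T. 2012. Linear regression with limited observation. In *ICML*.

Ihara, D.; Mohammadi, N.; Sgherzi, F.; and Sidiropoulos, A. 2019. Robust Mahalanobis metric learning via geometric approximation algorithms. arXiv:1905.09989.

Jain, K., and Vazirani, V. 2001. Approximation algorithms for metric facility location and k-median problems using the primal-dual schema and Lagrangian relaxation. *Journal of the ACM* 48(2).

Jiang, H.; Kathuria, T.; Lee, Y. T.; Padmanabhan, S.; and Song, Z. 2020. A faster interior point method for semidefinite programming. In *FOCS*.

Lan, G. 2012. An optimal method for stochastic composite optimization. *Mathematical Programming* 133.

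Lan, G., and Zhou, Y. 2016. Conditional gradient sliding for convex optimization. *SIAM Journal on Optimization* 26(2).

Liberty, E. 2013. Simple and deterministic matrix sketching. In *KDD*.

Meyer, R.; Musco, C.; Musco, C.; and Woodruff, D. 2021. Hutch++: Optimal stochastic trace estimation. In *SOSA*.

Rudi, A.; Camoriano, R.; and Rosasco, L. 2015. Less is more: Nyström computational regularization. In *NeurIPS*.

Shen, C.; Kim, J.; Wang, L.; and van den Hengel, A. 2012. Positive semidefinite metric learning using boosting-like algorithms. *JMLR* 13.

Tropp, J. 2015. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning* 8(1–2).

Yang, Z.; Lei, Y.; Wang, P.; Yang, T.; and Ying, Y. 2021. Simple stochastic and online gradient descent algorithms for pairwise learning. In *NeurIPS*.

Ying, Y., and Li, P. 2012. Distance metric learning with eigenvalue optimization. *JMLR* 13.

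Yu, Y.; Zhang, X.; and Schuurmans, D. 2017. Generalized conditional gradient for sparse estimation. *JMLR* 18.

Zhou, D.; Xu, P.; and Gu, Q. 2018. Stochastic nested variance reduction for nonconvex optimization. In *NeurIPS*.
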